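\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Gap Dependent Bounds\\ for Identifying Best Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sen, Shanmugam, Dimakis and Shakkottai (2017) gave gap dependent error and simple regret bounds for an algorithm that finds the best of $K$ soft interventions by importance sampling. We prove their theorem, for the same algorithm and with the same constants, from one exponential moment estimate and one union bound. The proof quotes no concentration inequality and needs no separate analysis of the bias caused by clipping. It also gives more. In the hardness parameter, the cube of a logarithm and the square of the effective standard deviation both become first powers.
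\end{abstract}

\section{Introduction}

A soft intervention in a causal graph changes the way one node responds to its parents and leaves the rest of the system alone. Swapping the scoring rule in an advertising system is a typical example~\cite{bottou}. Since all other mechanisms stay fixed, data gathered under one intervention can be reweighted to evaluate another.

Sen, Shanmugam, Dimakis and Shakkottai~\cite{sen} used this to search for the intervention with the largest expected effect on a target node, under limits on the number and the cost of samples. Their algorithm, Successive Rejects with Importance Sampling (SRIS), discards interventions in phases. Their main theorem bounds its error probability and simple regret in terms of the gaps between the interventions.

The original proof passes through five lemmas and two intermediate theorems. It introduces quantiles of the likelihood ratios, relates them to an $f$-divergence, and bounds bias and fluctuation separately, first for one sampling arm and then for pooled data. It then regroups the phases according to the arms that leave, once for the regret and once for the error. We give a more direct argument.

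\subsection{Main Contributions}

\noindent{\bf (One Estimate for the Estimator)} The divergence used by SRIS is the logarithm of an exponential moment of the likelihood ratio. We insert this moment directly into the Chernoff method. The result is a one-sided bound on the difference of two estimates (Lemma~\ref{lem:main}), which is our only lemma.

\medskip
\noindent{\bf (One Bound for Error and Regret)} We charge each phase to the worst arm that ought still to be present in it. No regrouping is needed, and both guarantees follow from one tail bound on the gap of the returned arm (Theorem~\ref{thm:tail}).

\medskip
\noindent{\bf (Stronger Guarantees)} The hardness of an arm with gap $\Delta$ and effective standard deviation $\sigma\ge1$ falls from order $\sigma^2\log^3(10/\Delta)/\Delta^2$ to order $\sigma\log(10/\Delta)/\Delta^2$.

\subsection{Related Work}

The model, the estimator and the algorithm are those of~\cite{sen}, which contains the only earlier proof of the theorem that we know. We keep two ingredients of that proof: the exponential moment form of the divergence, and the invariant that the best arm survives while the surviving gaps halve. The invariant is standard for phased elimination~\cite{auer,fiez}. Successive rejects for ordinary bandits is due to Audibert, Bubeck and Munos~\cite{audibert}.

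Lattimore, Lattimore and Reid~\cite{lattimore} brought truncated importance sampling to causal bandits. They control the variance by a first moment under the target arm, and note that truncation can be dropped when the ratios are never large. We apply the same change of measure to the exponential moment, within the classical method behind the inequalities of Bernstein and Bennett~\cite{blm}. The estimator of~\cite{sen} was later studied under adaptive sampling, for cumulative regret~\cite{experts,sharma}. The tail bound in~\cite{sharma} still pays for the square of the clipping level.

\section{Problem Setting}

Let $V$ be a node of a causal graph, with parents $pa(V)$, and let $Y\in[0,1]$ be a target node. Arm $i\in[K]=\{0,\dots,K-1\}$ sets the conditional law of $V$ to a known kernel $\mathrm P_i(V\mid pa(V))$. These kernels are mutually absolutely continuous. A pull of arm $i$ returns a fresh sample of $(Y,V,pa(V))$, and $\EE_i$ denotes expectation under its law.

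\medskip
\noindent{\bf Gaps:} Put $\mu_i=\EE_i[Y]$. There is a unique best arm $k^*$. Write $\Delta_i=\mu_{k^*}-\mu_i\le 1$ and $\Delta=\min_{i\ne k^*}\Delta_i$.

\medskip
\noindent{\bf Budgets:} There are $T$ pulls in all. A pull of arm $j$ costs $c_j$, and the average cost may be at most $B$.

\medskip
\noindent{\bf Objectives:} If $\hat k$ is the returned arm, the error probability is $e(T,B)=\PP(\hat k\ne k^*)$ and the simple regret is $r(T,B)=\EE[\Delta_{\hat k}]$.

\section{Our Main Results}

We first recall the estimator and the algorithm of~\cite{sen}, and then state the guarantees.

\subsection{Definitions}

\noindent{\bf Importance Sampling:} Let $W_{ij}=\mathrm P_i(V\mid pa(V))/\mathrm P_j(V\mid pa(V))$. The joint laws under arms $i$ and $j$ differ only in the factor at $V$. Hence $\EE_j[W_{ij}\,g]=\EE_i[g]$ for every nonnegative function $g$ of a sample.

\begin{definition}
The log-divergence between arms $i$ and $j$ is $M_{ij}=\ln\EE_j[W_{ij}e^{W_{ij}}]=\ln\EE_i[e^{W_{ij}}]$.
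\end{definition}

This is the quantity written in~\cite{sen} as $1+\log(1+D_{f_1}(\mathrm P_i\Vert\mathrm P_j))$, with $f_1(x)=xe^{x-1}-1$. Since $\EE_j[W_{ij}]=1$, Jensen's inequality for $xe^x$ gives $M_{ij}\ge1$. The scaled ratio $U_{ij}=W_{ij}/M_{ij}$ therefore satisfies
\begin{equation}\label{eq:facts}
\EE_j[U_{ij}\,g]=\frac{\EE_i[g]}{M_{ij}},
\qquad
\EE_i[e^{U_{ij}}]\le\bigl(\EE_i[e^{W_{ij}}]\bigr)^{1/M_{ij}}=e,
\end{equation}
where the inequality is again Jensen's. (If $M_{ij}=\infty$, set $U_{ij}=1/M_{ij}=0$.)

\medskip
\noindent{\bf The Estimator:} Phase $\ell$ uses the clipping level $L_\ell=\ell\ln4$. This is the level $2\log(2/\epsilon)$ of~\cite{sen} at $\epsilon=2^{1-\ell}$. Given $\tau_j$ samples from each arm $j$, put
\begin{equation}\label{eq:est}
X_{ij}=YU_{ij}\,\mathbf 1\{U_{ij}\le L_\ell\},\qquad
Z_i=\sum_j\frac{\tau_j}{M_{ij}},\qquad
\hat Y_i=\frac1{Z_i}\sum_j\sum_{s=1}^{\tau_j}X_{ij}(s),
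\end{equation}
where $X_{ij}(s)$ is evaluated on the $s$-th sample from arm $j$.

\begin{definition}
The effective standard deviation $\sigma(\cR)$ of a nonempty set of arms $\cR$ is given by
\begin{equation}\label{eq:lp}
\frac1{\sigma(\cR)}=\max_{\nu}\ \min_{i\in\cR}\ \sum_j\frac{\nu_j}{M_{ij}},
\end{equation}
where $\nu$ ranges over the probability vectors on $[K]$ with $\sum_jc_j\nu_j\le B$.
\end{definition}

In~\cite{sen} this is $\sigma^*(B,\cR)=1/v^*(B,\cR)$. For the algorithm to be defined, the program must be feasible and have positive value. Clearly $\sigma(\cR)\ge1$, and $\sigma(\cR)\le\sigma(\cR')$ whenever $\cR\subseteq\cR'$.

\subsection{Algorithm}

Set
\[
n=\lceil\log_2(10\sqrt T)\rceil,\qquad h=\overline{\log}(n)=\sum_{\ell=1}^n\frac1\ell,\qquad u_\ell=\frac5{2^\ell}.
\]

\begin{algorithm}[H]
\caption{SRIS (version 1 in~\cite{sen})}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\cR_1=[K]$.
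\FOR{$\ell=1$ to $n$}
\STATE Take an optimal $\nu$ in \eqref{eq:lp} for $\cR_\ell$, and draw $\tau_j=\nu_jT/(\ell h)$ new samples from each arm $j$.
\STATE From these samples, compute $\hat Y_i$ by \eqref{eq:est} for all $i\in\cR_\ell$.
\STATE Let $\cR_{\ell+1}=\{i\in\cR_\ell:\ \hat Y_i\ge\max_{i'\in\cR_\ell}\hat Y_{i'}-u_\ell\}$.
\ENDFOR
\STATE Return any arm $\hat k\in\cR_{n+1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Conventions]
As in~\cite{sen}, we treat the sample counts as integers. Stopping when one arm remains, as is done there, does not change the output. The number of phases is printed there as $\lceil\log2\times\log10\sqrt T\rceil$. We read it in base $2$, which the original proof also needs in order to reach gaps of size $10/\sqrt T$. The base in $M_{ij}$ and $L_\ell$ may be either $e$ or $2$, since our proof remains valid when these quantities are increased.
\end{remark}

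\subsection{Theoretical Guarantees}

Let $\tilde\cR(\Delta_i)=\{s:\Delta_s\le\Delta_i\}$. For $k\ne k^*$ define
\[
H_k=\max_{i:\,\Delta_i\ge\Delta_k}\frac{\log_2(20/\Delta_i)\,\sigma(\tilde\cR(\Delta_i))}{\Delta_i^2}.
\]

\begin{theorem}\label{thm:tail}
For every arm $k$ with $\Delta_k\ge10/\sqrt T$, the output of Algorithm~\ref{alg} satisfies
\[
\PP(\Delta_{\hat k}\ge\Delta_k)\le K\log_2(20/\Delta_k)\exp\left(-\frac{T}{128\,H_k\,h}\right).
\]
\end{theorem}

The proof is in Appendices~\ref{app:est} and~\ref{app:online}. To state the main theorem of~\cite{sen}, put $\lambda_i=\log_2(10/\Delta_i)$, with $\lambda_{k^*}=\infty$. For suboptimal arms $i$ and $k$ let
\[
\cR^*(\Delta_i)=\{s:\lambda_s\ge\lfloor\lambda_i\rfloor\},\qquad
\bar H_k=\max_{i:\,\Delta_i\ge\Delta_k}\frac{\lambda_i^3\,\sigma(\cR^*(\Delta_i))^2}{(\Delta_i/10)^2},\qquad
\bar H=\max_{k\ne k^*}\bar H_k .
\]

\begin{theorem}[{\cite[Theorem 5]{sen}}]\label{thm:sen}
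Algorithm~\ref{alg} satisfies
\[
r(T,B)\le\frac{10}{\sqrt T}\,\mathbf 1\Bigl\{\Delta<\frac{10}{\sqrt T}\Bigr\}
+2K^2\sum_{k:\,\Delta_k\ge10/\sqrt T}\Delta_k\log_2\Bigl(\frac{20}{\Delta_k}\Bigr)\exp\left(-\frac{T}{2\bar H_kh}\right).
\]
If $\Delta\ge10/\sqrt T$, then also
\begin{equation}\label{eq:error}
e(T,B)\le2K^2\log_2(20/\Delta)\exp\left(-\frac{T}{2\bar Hh}\right).
\end{equation}
\end{theorem}

\begin{proof}
As $\lambda_i>3$, we have $\log_2(20/\Delta_i)=\lambda_i+1\le\lambda_i^3$. Also $\tilde\cR(\Delta_i)\subseteq\cR^*(\Delta_i)$ and $\sigma\ge1$. Thus $100H_k\le\bar H_k$, and so $128H_k\le2\bar H_k$. For \eqref{eq:error}, apply Theorem~\ref{thm:tail} to an arm with gap $\Delta$. In $r(T,B)=\sum_k\Delta_k\PP(\hat k=k)$, the arms with $0<\Delta_k<10/\sqrt T$, if there are any, contribute at most $10/\sqrt T$ in total. For the other suboptimal arms, Theorem~\ref{thm:tail} bounds $\PP(\hat k=k)$.
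\end{proof}

\noindent{\bf Comparison with the statements in~\cite{sen}:} Theorem~2 of that paper is the regret bound above. Its Theorem~1 prints \eqref{eq:error} with $\bar H/100$ in place of $\bar H$, which is more than its Theorem~5 asserts. That form is true as well. It follows from the same proof by the check of constants in Appendix~\ref{app:const}.

\medskip
\noindent{\bf Comparison with~\cite{audibert}:} Suppose there is no cost constraint. Since $M_{ii}=1$, the uniform allocation on $\cR$ shows that $\sigma(\cR)\le|\cR|$. Hence $H_k$ is at most $\log_2(20/\Delta_k)$ times the classical hardness $\max_{i\ne k^*}|\tilde\cR(\Delta_i)|/\Delta_i^2$, however large the divergences are. This uses the fact that $\sigma$ enters $H_k$ to the first power.

\section{Discussion and Future Work}

\noindent{\bf The role of clipping:} The original proof uses the clipping level as the range in Hoeffding's inequality. This is the source of the two extra logarithms and of the square on $\sigma$. Our proof uses only $L_\ell\ge\ell\ln4$, so all the bounds hold for any higher level, and also with no clipping at all.

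\medskip
\noindent{\bf Lower bounds:} We do not claim that $H_k$ is optimal. The quantity $M_{ij}$ can be large because of a very rare event, and a sharp measure of hardness would presumably use a weaker divergence.

\begin{thebibliography}{9}
\bibitem{audibert} J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. \emph{COLT}, 2010.
\bibitem{auer} P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 61:55--65, 2010.
\bibitem{bottou} L. Bottou et al. Counterfactual reasoning and learning systems: The example of computational advertising. \emph{Journal of Machine Learning Research}, 14:3207--3260, 2013.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}, Chapter 2. Oxford University Press, 2013.
\bibitem{fiez} T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. \emph{NeurIPS}, 2019.
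\bibitem{lattimore} F. Lattimore, T. Lattimore and M. D. Reid. Causal bandits: Learning good interventions via causal inference. \emph{NIPS}, 2016. arXiv:1606.03203.
\bibitem{sen} R. Sen, K. Shanmugam, A. G. Dimakis and S. Shakkottai. Identifying best interventions through online importance sampling. \emph{ICML}, PMLR 70:3057--3066, 2017. Theorem numbers refer to arXiv:1701.02789.
\bibitem{experts} R. Sen, K. Shanmugam, N. Sharma and S. Shakkottai. Contextual bandits with stochastic experts. arXiv:1802.08737, revised version.
\bibitem{sharma} N. Sharma, R. Sen, S. Basu, K. Shanmugam and S. Shakkottai. Bandits with stochastic experts: Constant regret, empirical experts and episodes. arXiv:2107.03263.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Comparing Two Importance Sampling Estimates}\label{app:est}

\begin{lemma}\label{lem:main}
Fix a phase $\ell$, an arm $k$, and sample counts $(\tau_j)$ with $Z_k,Z_{k^*}\ge z>0$. For $u_\ell\le t\le4$,
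\[
\PP\bigl(\hat Y_k-\hat Y_{k^*}\ge t-\Delta_k\bigr)\le e^{-zt^2/8}.
\]
\end{lemma}

\begin{proof}
Put $\theta=t/4$. Then $\theta\le1$ and $e^{-L_\ell}\le4^{-\ell}\le u_\ell/10\le0.4\,\theta$.

\emph{One sample.} Fix arms $i,j$ and write $U=U_{ij}$ and $X=X_{ij}$, so that $0\le X\le YU\le U$. For $0\le a\le\theta$ we have the pointwise bounds
\[
e^{aX}\le1+aYU+0.5\,a\theta\,U(e^U-1),\qquad
e^{-aX}\le1-aYU+0.4\,a\theta\,Ue^U .
\]
The first follows from $e^x\le1+x+x(e^x-1)/2$ for $x\ge0$ (compare power series) and from $e^{aX}-1\le\theta(e^U-1)$ (convexity). If $U\le L_\ell$, then $X=YU$, and the second follows from $e^{-x}\le1-x+x^2/2$ and $U\le e^U/e$. If $U>L_\ell$, then $X=0$, and the second holds because $Y\le1\le e^{U-L_\ell}\le0.4\,\theta e^U$.

Now take expectations using \eqref{eq:facts}. Since $0.5(e-1)<0.9$ and $0.4e<1.1$,
\begin{equation}\label{eq:one}
\EE_j[e^{aX_{ij}}]\le1+\frac{a(\mu_i+0.9\,\theta)}{M_{ij}},\qquad
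\EE_j[e^{-aX_{ij}}]\le1+\frac{a(-\mu_i+1.1\,\theta)}{M_{ij}} .
\end{equation}

\emph{All samples.} Let $a=\theta z/Z_k$ and $b=\theta z/Z_{k^*}$, both at most $\theta$. Then $\theta z(\hat Y_k-\hat Y_{k^*})$ is a sum of independent terms $aX_{kj}-bX_{k^*j}$, with $\tau_j$ terms for each arm $j$. For $x,y\ge0$ we have $e^{x-y}\le e^x+e^{-y}-1$, because $(e^x-1)(1-e^{-y})\ge0$. So \eqref{eq:one} and $1+x\le e^x$ give
\[
\EE\Bigl[e^{\theta z(\hat Y_k-\hat Y_{k^*})}\Bigr]
\le\prod_j\left(1+\frac{a(\mu_k+0.9\,\theta)}{M_{kj}}+\frac{b(-\mu_{k^*}+1.1\,\theta)}{M_{k^*j}}\right)^{\tau_j}
\le e^{\theta z(2\theta-\Delta_k)} .
\]
By Markov's inequality, the probability in the lemma is at most $e^{\theta z(2\theta-t)}=e^{-zt^2/8}$.
\end{proof}

\subsection{Online Analysis}\label{app:online}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $\cS_\ell=\{i:\Delta_i\le4u_\ell\}$, and let $G_\ell$ be the event $\{k^*\in\cR_\ell\subseteq\cS_\ell\}$. The event $G_1$ always holds. Define
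\[
t_{\ell i}=\begin{cases}\Delta_i+u_\ell&\text{if }\Delta_i\le2u_\ell,\\ \Delta_i-u_\ell&\text{if }\Delta_i>2u_\ell,\end{cases}
\qquad\text{so that}\qquad u_\ell\le t_{\ell i}\le4 .
\]
Suppose that $G_\ell$ holds and that in phase $\ell$
\begin{equation}\label{eq:good}
\hat Y_i-\hat Y_{k^*}<t_{\ell i}-\Delta_i\qquad\text{for all }i\in\cR_\ell\setminus\{k^*\}.
\end{equation}
The right side is at most $u_\ell$, so $k^*$ survives. It equals $-u_\ell$ when $i\notin\cS_{\ell+1}$, so all such arms are rejected. Thus $G_{\ell+1}$ holds.

Condition on the phases before $\ell$, and suppose $G_\ell$ holds. The sample counts of phase $\ell$ are then fixed. By \eqref{eq:lp} and the monotonicity of $\sigma$, they give $Z_i\ge T/(\ell h\,\sigma(\cS_\ell))$ for all $i\in\cR_\ell$. Applying Lemma~\ref{lem:main} to each inequality in \eqref{eq:good}, we get
\[
\PP(G_\ell\setminus G_{\ell+1})\le\sum_{i\in\cS_\ell\setminus\{k^*\}}\exp\left(-\frac{T\,t_{\ell i}^2}{8h\,\ell\,\sigma(\cS_\ell)}\right).
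\]

The last index $m$ with $k\in\cS_m$ is $m=\lfloor\log_2(20/\Delta_k)\rfloor$, and $m\le n$ since $\Delta_k\ge10/\sqrt T$. On $G_{m+1}$ the output lies in $\cS_{m+1}$, so its gap is less than $\Delta_k$. Summing over $\ell\le m$ gives
\begin{equation}\label{eq:master}
\PP(\Delta_{\hat k}\ge\Delta_k)\le Km\,e^{-T/(hQ)},\qquad
Q=\max_{\ell\le m}\ \max_{i\in\cS_\ell\setminus\{k^*\}}\frac{8\,\ell\,\sigma(\cS_\ell)}{t_{\ell i}^2}.
\end{equation}
For $\ell\le m$, let $w$ be an arm of largest gap in $\cS_\ell$. Since $k\in\cS_\ell$,
\begin{equation}\label{eq:worst}
\Delta_k\le\Delta_w\le4u_\ell,\qquad \ell\le\log_2(20/\Delta_w),\qquad \cS_\ell=\tilde\cR(\Delta_w).
\end{equation}
In particular $t_{\ell i}\ge u_\ell\ge\Delta_w/4$, and therefore $Q\le128H_k$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:tail} and~\ref{thm:sen}.

\subsection{The Smaller Constant in the Error Bound}\label{app:const}

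We check that \eqref{eq:error} also holds with $H^\circ=\bar H/100$ in place of $\bar H$, as printed in~\cite[Theorem~1]{sen}. By definition,
\begin{equation}\label{eq:circ}
H^\circ\ge\lambda_s^3\,\sigma(\cR^*(\Delta_s))^2/\Delta_s^2\qquad\text{for every }s\ne k^* .
\end{equation}
By \eqref{eq:master} it suffices to show $Q\le2H^\circ$, that is, $H^\circ t_{\ell i}^2\ge4\ell\,\sigma(\cS_\ell)$ for $\ell\le m$ and $i\in\cS_\ell\setminus\{k^*\}$.

\medskip
\noindent\emph{Case $\Delta_i\le2u_\ell$.} Take $w$ as in \eqref{eq:worst}. Then $t_{\ell i}^2\ge4u_\ell\Delta_i\ge\Delta_w\Delta_i$, and $\lambda_i\ge\lambda_w>3$. The geometric mean of \eqref{eq:circ} for $s=i$ and $s=w$ gives $H^\circ t_{\ell i}^2\ge\lambda_w^3\,\sigma(\cS_\ell)$. Finally, $\lambda_w^3\ge4(\lambda_w+1)\ge4\ell$.

\medskip
\noindent\emph{Case $\Delta_i>2u_\ell$.} Here $\ell-1\le\lambda_i<\ell$, so $\ell\ge4$ and $\cR^*(\Delta_i)=\cS_\ell$. Taking $s=i$ in \eqref{eq:circ} gives
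\[
H^\circ t_{\ell i}^2\ge\phi(\lambda_i)\,\sigma(\cS_\ell),\qquad\text{where }\phi(x)=x^3\bigl(1-2^{x-\ell-1}\bigr)^2 .
\]
The function $\phi$ is log-concave on the interval $[\max\{\ell-1,\log_210\},\,\ell]$, which contains $\lambda_i$. So we need $\phi\ge4\ell$ only at the two endpoints. At the right endpoint, $\phi=\ell^3/4\ge4\ell$. At the left endpoint, $\phi=9(\ell-1)^3/16\ge4\ell$ if $\ell\ge5$, and $\phi=(\log_210)^3(11/16)^2>16$ if $\ell=4$. \qed

\end{document}
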